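# Qualified versus Semiring-Based Logic Programs: Ground-Size Bounds for Real-Weighted Soft Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualified logic programs, such as those of the SQCLP scheme, combine the values of body atoms by greatest lower bounds, whereas semiring-based programs multiply them. We determine what this difference costs on additive soft constraint problems. We consider finite ground programs that receive the weights as qualification or truth values and must determine the exact optimum for all real weights in an interval.

Take any network with $m$ constraints, $q$ values per variable, pathwidth $pw$ and treewidth $tw$. A qualified program over a linearly ordered qualification domain needs $q^{pw+1}/8$ clauses, and $m\,q^{pw+1}$ suffice over the usual domains of costs and certainties. A program with arbitrary binary monotone connectives over complete chains needs $q^{tw+1}/4$ clauses, and $2m\,q^{tw+1}$ semiring clauses suffice. Both lower bounds allow unrestricted recursion. Over products of a fixed number of linear domains, qualified programs can have linearly many clauses, but their size and their number of Pareto-optimal consequences cannot both be $q^{o(pw)}$. In particular, soft constraints on trees separate qualified programs over linear domains from semiring-based programs superpolynomially.

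## 1 Introduction

Several extensions of logic programming attach a degree of certainty, preference or cost to each derived atom. They differ mainly in how a clause combines the degrees of its body atoms.

One family takes the greatest lower bound of these degrees and weakens it by a factor written on the clause. It begins with quantitative logic programming (van Emden 1986) and includes similarity-based logic programming (Sessa 2002). The SQCLP scheme of Rodríguez-Artalejo and Romero-Díaz (2010) covers both. It offers a parametric lattice of qualification values, thresholds in clause bodies, proximity relations and constraints.

A second family interprets conjunction by other operations. Semiring-based constraint logic programming (Bistarelli et al. 2001), designed for soft constraints, uses the product of a semiring. Annotated programs (Kifer and Subrahmanian 1992) and multi-adjoint programs (Medina et al. 2001) admit general monotone connectives.

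Rodríguez-Artalejo and Romero-Díaz observe that SQCLP offers no natural translation of semiring-based programs whose product differs from the greatest lower bound. They also point out that their interpretations keep a set of values for each atom, where the other approaches keep a single one. These observations leave open whether anything is really lost or gained. An indirect translation might exploit thresholds, recursion, proximity or an unusual qualification domain. The classical lower bounds for dynamic programming do not exclude this. They concern computations with $\min$ and $+$, while a qualified program over costs also has $\max$, which can give exponential savings (Jukna and Seiwert 2020).

We settle the comparison for additive soft constraints. Programs are finite and ground. They receive the weights as qualification or truth values, not as data terms, and they must be correct for weights of unbounded precision. For every constraint network we prove the following.

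1. Over linear qualification domains, the least size of a qualified program is determined by **pathwidth**, up to a factor linear in the number of constraints (Theorem 3.1).
2. Over products of a fixed number of linear domains, pathwidth still gives a lower bound on program size and number of Pareto-optimal consequences taken together (Theorem 3.2). Program size alone can be linear (Proposition 3.1).
3. With arbitrary binary monotone connectives over complete chains, the least size is determined by **treewidth**, again up to a linear factor, and semiring-based programs attain it (Theorem 3.3).

The lower bounds come from one lemma. It attaches partial assignments to the monotone quantities that a program computes, using only the fact that their values are linearly ordered.

We assume familiarity with least-model semantics and with tree and path decompositions. Section 2 fixes the problems and the two kinds of programs. Section 3 proves the bounds. Section 4 applies them to the schemes above and discusses related work.

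## 2 Computational Basis

### 2.1 Soft Constraint Networks

A *network* $H$ consists of a set $V$ of $n\ge1$ variables, each ranging over $\{1,\dots,q\}$ with $q\ge2$, and a set $E$ of subsets of $V$ with at least two elements. Its *constraints* are the members of $E$ and the singletons $\{v\}$, which we write as $v$. There are $m=n+|E|$ constraints. Two variables are *adjacent* if some member of $E$ contains both. The pathwidth and treewidth of the resulting graph are written $pw$ and $tw$.

A *cell* is a pair $(x,a)$, where $x$ is a constraint and $a$ assigns values to its variables. Let $N$ be the number of cells. A *weighting* $y$ gives each cell $b$ a real weight $y(b)\in(-1,0)$. One may read $-y(b)$ as a cost, or $e^{y(b)}$ as a certainty. An *assignment* $T$ of values to all variables selects one cell of each constraint. We write $y(T)$ for the total weight of these cells and put
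$$\mathrm{opt}(y)=\max_T\, y(T).$$

Weightings are ordered cellwise by $\le$. The notation $y\ll y'$ means strict inequality in every cell, and $\mathbf 1$ is the all-ones vector.

**Example 2.1 (Running example).** Let $H_n$ be the complete binary tree with $n\ge3$ nodes, and let $q=n$. Then $N=\Theta(n^3)$, $tw=1$ and $pw=\Theta(\log n)$; see (Bodlaender 1998). Over the semiring $(\max,+)$, the following program computes $\mathrm{opt}$ when the facts for `w1` and `w2` carry the weights.

```
goal        :- root(X), sub(X,A).
sub(X,A)    :- leaf(X), w1(X,A).
sub(X,A)    :- children(X,Y,Z), w1(X,A), link(X,Y,A), link(X,Z,A).
link(X,Y,A) :- w2(X,Y,A,B), sub(Y,B).
```

### 2.2 Qualified Programs

A *qualification domain* (Rodríguez-Artalejo and Romero-Díaz 2010) is a lattice $(D,\sqsubseteq)$ with bottom $\mathbf b$, top $\mathbf t$ and an attenuation operation $\circ$. Among other axioms, $\circ$ is monotone, has unit $\mathbf t$, satisfies $d\circ e\sqsubseteq e$, and maps non-bottom arguments to non-bottom values.

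A domain is *linear* if its order is total. The standard examples are $\mathcal U$, the interval $[0,1]$ with multiplication, and $\mathcal W$, the interval $[0,\infty]$ with addition and the reversed order. A *$k$-criteria domain* is a strict product $\mathcal D_1\otimes\dots\otimes\mathcal D_k$ of linear domains. Its non-bottom elements are the tuples of non-bottom elements, and $\sqsubseteq$, $\sqcap$ and $\circ$ act coordinatewise.

**Definition 2.1 (Qualified programs).** A *qualified program* $P$ for $H$ consists of a goal atom and a finite set of ground clauses
$$A\xleftarrow{\ \alpha\ }B_1\sharp w_1,\dots,B_r\sharp w_r .$$
Each threshold $w_j$ is a fixed qualification value or is absent. The attenuation factor $\alpha(y)\neq\mathbf b$ is either constant or an arbitrary monotone function of the weight of one cell, called the *cell of the clause*. The number of clauses is $|P|$. Bodies may have any length, and recursion is allowed. ∎

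A *proof tree* $\sigma$ for $A$ consists of such a clause and proof trees $\sigma_1,\dots,\sigma_r$ for its body atoms. Its *value* is
$$F_\sigma(y)=\alpha(y)\circ\big(F_{\sigma_1}(y)\sqcap\dots\sqcap F_{\sigma_r}(y)\big),$$
where the empty meet is $\mathbf t$. It is *valid at $y$* if each $\sigma_j$ is valid at $y$ and $F_{\sigma_j}(y)\sqsupseteq w_j$ whenever $w_j$ is present. In the SQCLP calculus, $A\sharp d$ with $d\ne\mathbf b$ is derivable exactly when $d$ lies below the value of a valid tree for $A$.

Values and validity are monotone in $y$. If an atom repeats on a branch, replacing the outer subtree by the inner one preserves validity and does not lower the value. Hence every maximal value of an atom is attained by one of the finitely many *repetition-free* trees.

**Definition 2.2 (Solving a network; Pareto size).** Let $\psi$ be a monotone map from $D$ to a chain, used to rank answers. Let $\mathrm{ans}(y)$ be the largest $\psi(F_\sigma(y))$ over the trees $\sigma$ for the goal that are valid at $y$, or a new least element if there are none. We say that $P$ *solves* $H$ if, for some $\psi$ and all weightings $y,y'$,
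$$\mathrm{opt}(y)<\mathrm{opt}(y')\ \Longrightarrow\ \mathrm{ans}(y)<\mathrm{ans}(y').\tag{1}$$
The *Pareto size* $\pi(P)$ is the maximum, over $y$, of the number of pairs $(A,d)$ such that $d$ is a maximal value derivable for $A$ at $y$. ∎

Condition (1) allows the optimum to be reported on any strictly increasing scale. The Pareto size counts the entries of an explicit table of the best consequences.

Definition 2.1 covers SQCLP programs whose terms range over a finite set of constants and whose weights enter as attenuation factors or non-bottom proximity degrees. To see this, eliminate proximity in the manner of (Caballero et al. 2014):

- Add a fact $\mathit{near}(s,s')$ with factor $\mathcal S(s,s')$ for each pair of symbols of non-bottom proximity. Replace equations by these atoms.
- Add a fact with factor $\mathbf t$ for each true ground instance of a primitive atom of the program.
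- Rename the head $p(\bar t)$ of each ground clause to $p^\circ(\bar t)$, and add the clauses $p'(\bar t')\xleftarrow{\mathbf t}p^\circ(\bar t),\mathit{near}(p',p),\mathit{near}(t_1',t_1),\dots,\mathit{near}(t_l',t_l)$.

These clauses reproduce the ground instances of the three SQCLP inference rules. For a fixed function-free program, their number is polynomial in the number of constants and input facts.

### 2.3 Programs with Arbitrary Connectives

**Definition 2.3 (Monotone programs).** In a *monotone program* for $H$, each atom takes values in a complete chain, and there are finitely many ground clauses $A\leftarrow\varphi(B_1,\dots,B_r)$. Each $B_j$ is an atom or a cell, and $\varphi$ is an arbitrary monotone function.

A *model at $y$* gives a value to each atom so that every head is at least as large as its body, with cells evaluated by $y$. Let $F_A(y)$ be the value of $A$ in the least model. The program *solves* $H$ if (1) holds for $\mathrm{ans}=F_{\mathit{goal}}$, where *goal* is a distinguished atom. ∎

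The least model exists by the Knaster–Tarski theorem and is monotone in $y$. No continuity is assumed. Reaching the least model may take infinitely many iterations, so a monotone program cannot in general be unrolled into a circuit.

### 2.4 Width and Graph Searching

We use two published characterizations of width.

**Havens** (Seymour and Thomas 1993). There is a map $\beta$ that assigns to each $X\subseteq V$ with $|X|\le tw$ a connected component $\beta(X)$ of the graph with $X$ removed, so that $X\subseteq Z$ implies $\beta(Z)\subseteq\beta(X)$.

**Invisible search** (Bienstock et al. 1991). Searchers are placed on and removed from vertices. An invisible fugitive moves arbitrarily fast along paths that avoid them. Every search that is certain to catch him uses at least $pw+1$ searchers at some moment, even if it lets him re-enter cleared areas.

A *cut* is a pair $(S,X)$ of subsets of $V$ such that any two adjacent variables outside $X$ are both in $S$ or both outside $S$. The componentwise union of two cuts is a cut. A *sweep* is a sequence of cuts $(S_0,X_0),\dots,(S_l,X_l)$ together with *bags*
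$$Z_j\supseteq X_{j-1}\cup X_j\cup(S_j\setminus S_{j-1})\qquad(1\le j\le l).$$

**Lemma 2.1 (Sweeps).** A sweep with $S_0=\emptyset$ and $S_l=V$ has a bag with at least $pw+1$ elements.

*Proof.* Let the searchers occupy $X_0,Z_1,X_1,\dots,Z_l,X_l$ in turn. We claim that while they occupy $X_j$, an uncaught fugitive is outside $S_j$. This is clear for $j=0$.

As $X_{j-1}$ is enlarged to $Z_j$, he cannot enter $S_{j-1}$, because $(S_{j-1},X_{j-1})$ is a cut. If uncaught, he is also outside $Z_j$, and hence outside $S_j$. He stays outside $S_j$ when $Z_j$ is reduced to $X_j$, because $(S_j,X_j)$ is a cut. Since $S_l=V$, the search catches him. ∎

We also use an elementary **counting principle**. If every assignment extends some member of a family of partial assignments, each defined on at least $w$ variables, then the family has at least $q^w$ members.

## 3 The Size of Programs for Soft Constraints

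### 3.1 Tied Weightings and Labels

For a constraint $x$, let $\mathbf 1_x$ be the indicator vector of its cells. For $v\in e\in E$ and a value $c$, the *shift* $p_{v,e,c}$ is the vector with entry $1$ at the cell $(v,c)$, entry $-1$ at each cell $(e,a)$ with $a(v)=c$, and $0$ elsewhere. These are the cost transfers used in soft arc consistency (Cooper and Schiex 2004; Werner 2007).

Let $L$ be the linear span of the vectors $\mathbf 1_x$ and the shifts. It contains $\mathbf 1$. Every assignment has total $1$ under $\mathbf 1_x$ and total $0$ under a shift. Thus all assignments are tied under any weighting in $L$.

A *region* is a nonempty set of weightings that is an open subset of $L$. If $R$ is a region, $\nu\in R$ and $\varepsilon>0$, then
$$R[\nu,\varepsilon]=\{\nu'\in R:\ \nu\ll\nu'\ll\nu+\varepsilon\mathbf 1\}$$
is again a region.

A *quantity* is a monotone map $F$ from weightings to a chain. Its *upper value* is
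$$F^+(y)=\inf_{\varepsilon>0}F(y+\varepsilon\mathbf 1),$$
taken in the completion of the chain, over those $\varepsilon$ for which $y+\varepsilon\mathbf 1$ is a weighting. The map $F^+$ is monotone, $F\le F^+$, and $F^+(y)\le F(y')$ whenever $y\ll y'$.

**Lemma 3.1 (Stable comparisons).** For every finite family of quantities there is a region with the following property. For any two members $F,G$ with values in the same chain, $F^+\le G^+$ holds either everywhere or nowhere on the region.

*Proof.* Start with any region $R$ and treat the ordered pairs in turn. Suppose $G^+(\nu)<F^+(\nu)$ for some $\nu\in R$. Choose $\varepsilon$ with $G(\nu+\varepsilon\mathbf 1)<F^+(\nu)$. Every $\nu'\in R[\nu,\varepsilon]$ satisfies
$$G^+(\nu')\le G(\nu+\varepsilon\mathbf 1)<F^+(\nu)\le F^+(\nu').$$
Replace $R$ by $R[\nu,\varepsilon]$. The conclusions for earlier pairs persist in subregions. ∎

The next lemma is the main tool. It produces a weighting $y_T$ for each assignment $T$, and a slightly worse weighting $\lambda^v$ for each variable $v$, in which the loss is placed at $v$. A quantity that matters for $T$ can notice the loss moving across an edge only if it is committed to the value of $T$ at one of the endpoints.

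**Lemma 3.2 (Labelling).** Let $\mathcal F$ be a finite family of quantities and $R$ a region. There are weightings $\lambda\in R$ and $\lambda^v\in R$ for $v\in V$, weightings $y_T$ for all assignments $T$, and partial assignments $c_F$, called *labels*, for some of the $F\in\mathcal F$, with the properties below. Write $X_F$ for the domain of $c_F$, and say that $F$ *fits* $T$ if it has a label and $T$ extends it.

- **(a)** $y_T\le\lambda$ and $\mathrm{opt}(\lambda^v)<\mathrm{opt}(y_T)$. Moreover, $y_T(b)\le\lambda^v(b)$ for every cell $b\ne(v,T(v))$.
- **(b)** If $F$ has a label and $u,v\notin X_F$ are adjacent, then $F^+(\lambda^u)=F^+(\lambda^v)$.
- **(c)** If $F$ does not fit $T$, there is $\mu\in R$ with $\mu\ge y_T$ and $F^+(\mu)\le F^+(\lambda^v)$ for all $v$.

*Proof.* For a subregion $R'$ of $R$, call a pair $(F,T)$

- *local* on $R'$ if $F^+(\nu)=F^+(\nu')$ whenever $\nu,\nu'\in R'$ agree on the cells of $T$;
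- *slack* on $R'$ if there is a witness $\mu\in R$ such that, for all $\nu\in R'$, we have $F^+(\mu)\le F^+(\nu)$, and $\mu\ge\nu$ on the cells of $T$.

Both properties pass to subregions of $R'$.

Suppose $(F,T)$ is not local on $R'$. Since values are linearly ordered, there are $\nu_0,\nu_1\in R'$ that agree on the cells of $T$ and satisfy $F^+(\nu_0)<F^+(\nu_1)$. Choose $\varepsilon$ so small that $\mu=\nu_0+\varepsilon\mathbf 1$ lies in $R'$ and $F(\nu_0+2\varepsilon\mathbf 1)<F^+(\nu_1)$. For $\nu\in R'[\nu_1,\varepsilon]$ we then have $F^+(\mu)<F^+(\nu_1)\le F^+(\nu)$, and $\nu\le\mu$ on the cells of $T$. So $(F,T)$ is slack on $R'[\nu_1,\varepsilon]$. Treating the finitely many pairs in turn, we obtain a region $R'$ on which every pair is local or slack.

Fix $\lambda\in R'$. Choose $t>0$ so small that $\lambda^x=\lambda-t\mathbf 1_x$ and $\lambda^x+tp$ lie in $R'$ for every constraint $x$ and every shift $p$. Fix a witness for each slack pair. Choose $\omega\in(-1,0)$ below all entries of these witnesses and of the $\lambda^x$. Let $y_T$ equal $\lambda$ on the cells of $T$ and $\omega$ elsewhere. Then
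$$\mathrm{opt}(y_T)\ge\lambda(T)=\mathrm{opt}(\lambda^v)+t,$$
and the rest of (a) is immediate.

Let $\mathcal A_F$ be the set of assignments $T$ for which $(F,T)$ is local on $R'$. If it is empty, $F$ receives no label. Otherwise let $c_F$ be the common restriction of the members of $\mathcal A_F$ to the variables on which they all agree. If $F$ does not fit $T$, then $T\notin\mathcal A_F$. So $(F,T)$ is slack, and its witness proves (c).

For (b), let $v\notin X_F$ and $v\in e\in E$. Choose $T,T'\in\mathcal A_F$ with $T(v)\ne T'(v)$, and put $\nu=\lambda^v+t\,p_{v,e,T(v)}$. This weighting agrees with $\lambda^v$ on the cells of $T'$, and with $\lambda^e$ on the cells of $T$. Therefore
$$F^+(\lambda^v)=F^+(\nu)=F^+(\lambda^e).$$
Applying this to $u$ and to $v$, with a constraint $e$ containing both, gives (b). ∎

### 3.2 Qualified Programs and Pathwidth

**Theorem 3.1 (Linear qualification domains).** If a qualified program $P$ over a linear qualification domain solves $H$, then
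$$|P|\ge q^{pw+1}/8 .$$
Over $\mathcal W$, and also over $\mathcal U$, the network is solved by a program with at most $m\,q^{pw+1}$ clauses, no recursion, no thresholds and at most one atom in each body.

**Theorem 3.2 (Several criteria).** If a qualified program $P$ over a $k$-criteria domain solves $H$, then
$$|P|\cdot\pi(P)^3\ \ge\ \frac{q^{pw+1}}{8k\,2^k}.$$

*Proof of the two lower bounds.* We work over a $k$-criteria domain; a linear domain is the case $k=1$. Write $F_{\sigma,i}$ for the $i$-th coordinate of $F_\sigma$. It is a quantity. Upper values and inequalities of tuples are understood coordinatewise.

**Step 1: representative proof trees.** Let $h$ be the number of atoms. Let $\mathcal T$ be the finite set of proof trees with at most $h+1$ nodes on each branch. Apply Lemma 3.1 to the quantities $F_{\sigma,i}$ with $\sigma\in\mathcal T$, and call the region $R$.

If a tree of $\mathcal T$ is valid at some $\nu\in R$, it is valid throughout $R[\nu,\varepsilon]$. After shrinking $R$ finitely often, each tree of $\mathcal T$ is therefore valid everywhere or nowhere on $R$. Call it *live* in the first case.

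Fix $\nu\in R$. For each small $\varepsilon>0$, choose a valid repetition-free tree for each maximal pair $(A,d)$ at $\nu+\varepsilon\mathbf 1$, and let $\Sigma_\varepsilon$ be the set of chosen trees. Let $\rho_\varepsilon$ send each live tree to a member of $\Sigma_\varepsilon$ for the same atom whose value at $\nu+\varepsilon\mathbf 1$ is at least as large.

There are finitely many possibilities for $(\Sigma_\varepsilon,\rho_\varepsilon)$, so one pair $(\Sigma,\rho)$ occurs for arbitrarily small $\varepsilon$. Taking infima gives $F^+_\sigma(\nu)\le F^+_{\rho(\sigma)}(\nu)$. Comparisons are stable on $R$, so
$$F^+_\sigma\le F^+_{\rho(\sigma)}\quad\text{throughout }R,\text{ for every live }\sigma.\tag{2}$$
The members of $\Sigma$ are live and repetition-free, and $|\Sigma|\le\pi(P)$. If $k=1$, then $\Sigma$ contains at most one tree for each atom.

Now apply Lemma 3.2 to $R$ and the quantities $F_{\sigma,i}$ with $\sigma\in\Sigma$.

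**Step 2: representing an optimal derivation.** Fix an assignment $T$. By (a) and (1), the goal has a tree valid at $y_T$. Let $\theta$ be one that attains $\mathrm{ans}(y_T)$. For a node $s$ of $\theta$, let $C_s$ be its clause and $d_s$ the value at $y_T$ of its subtree.

From the leaves upwards, we define trees $\tau_s\in\Sigma$ for the atom at $s$ such that
$$F^+_{\tau_s}(\mu)\ge d_s\quad\text{for every }\mu\in R\text{ with }\mu\ge y_T.\tag{3}$$
Let $s_1,\dots,s_r$ be the children of $s$. Let $\sigma_s\in\mathcal T$ be the tree with clause $C_s$ at its root and subtrees $\tau_{s_1},\dots,\tau_{s_r}$.

Take any $\mu$ as in (3); one exists by (a). For small $\varepsilon$, each $\tau_{s_j}$ is valid at $\mu+\varepsilon\mathbf 1\in R$ and has value at least $d_{s_j}$ there. So $\sigma_s$ is valid there and has value at least $d_s$. Thus $\sigma_s$ is live and $F^+_{\sigma_s}(\mu)\ge d_s$. Put $\tau_s=\rho(\sigma_s)$. Then (3) follows from (2).

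**Step 3: one sweep for each coordinate.** Fix $i\le k$, and write $G_s=F_{\tau_s,i}$. Define
$$S_s=\{v\in V:\ G_s^+(\lambda^v)<d_{s,i}\}.$$
Let $X_s$ be $X_{G_s}$ if $G_s$ fits $T$, and $\emptyset$ otherwise. In the first case $(S_s,X_s)$ is a cut by (b). In the second case (c) and (3) give $S_s=\emptyset$, so it is again a cut.

If $s$ has children, stability of comparisons gives a child $s'$ with $G^+_{s'}\le G^+_{s_j}$ throughout $R$ for all $j$. Call the first such child the *selected* child. If $s$ is a leaf, read $S_{s'}$ and $X_{s'}$ as empty. Finally, let $U_s=\{v\}$ if the cell of $C_s$ is $(v,T(v))$ for some $v$, and $U_s=\emptyset$ otherwise. We claim that
$$S_s\subseteq S_{s'}\cup U_s.\tag{4}$$

Let $v\notin S_{s'}\cup U_s$, and put $y=\lambda^v+\varepsilon\mathbf 1$. By (a), the attenuation factor of $C_s$ satisfies $\alpha(y)\sqsupseteq\alpha(y_T)$. For every child $s_j$,
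$$G_{s_j}(y)\ \ge\ G^+_{s_j}(\lambda^v)\ \ge\ G^+_{s'}(\lambda^v)\ \ge\ d_{s',i}\ \ge\ \min_l d_{s_l,i}.$$
Monotonicity of $\circ$ gives $F_{\sigma_s,i}(y)\ge d_{s,i}$. This holds for all small $\varepsilon$, so (2) gives $G_s^+(\lambda^v)\ge d_{s,i}$. Hence $v\notin S_s$, which proves (4).

Follow selected children from the root of $\theta$ to a leaf, and read this branch upwards. By (4), it gives a sweep with bags
$$Z_s=X_s\cup X_{s'}\cup U_s .$$
The sweep leads from $(\emptyset,\emptyset)$ to the cut at the root, which we denote by $(S^i,X^i)$.

**Step 4: the sweeps cover $V$.** Let $o$ be the root of $\theta$, and suppose $v\notin S^1\cup\dots\cup S^k$. Then for small $\varepsilon$, the goal tree $\tau_o$ is valid at $\lambda^v+\varepsilon\mathbf 1$ and has value at least $d_o$ there. So $\mathrm{ans}(\lambda^v+\varepsilon\mathbf 1)\ge\mathrm{ans}(y_T)$. But (a) gives $\mathrm{opt}(\lambda^v+\varepsilon\mathbf 1)<\mathrm{opt}(y_T)$ for small $\varepsilon$, contradicting (1). Hence
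$$S^1\cup\dots\cup S^k=V.$$

**Step 5: counting.** The restriction of $T$ to a bag $Z_s$ is the union of some of three partial assignments: the label of $G_s$, the label of $G_{s'}$, and the one named by the cell of $C_s$. Once $G_s$, $G_{s'}$ and $C_s$ are known, there are at most $8$ possibilities for this restriction.

Let $k=1$. By Step 4 and Lemma 2.1, some bag has at least $pw+1$ elements. Since $\Sigma$ has at most one tree for each atom, $C_s$ determines $G_s$, the selected child and $G_{s'}$. So, as $T$ varies, its restriction to such a bag ranges over at most $8|P|$ partial assignments. The counting principle gives $8|P|\ge q^{pw+1}$.

For general $k$, put $X^*=X^1\cup\dots\cup X^k$. In the $i$-th sweep, replace each cut $(S,X)$ by $(S^1\cup\dots\cup S^{i-1}\cup S,\ X^*\cup X)$, and add $X^*$ to each bag. The modified sweeps concatenate to a sweep from $(\emptyset,X^*)$ to $(V,X^*)$. So some bag $X^*\cup Z_s$ has at least $pw+1$ elements.

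The restriction of $T$ to $X^*$ is determined by $\tau_o$ and by the set of coordinates $i$ for which $F_{\tau_o,i}$ fits $T$. This gives at most $2^k\pi(P)$ possibilities. The restriction to $Z_s$ is determined by $i$, $C_s$, $\tau_s$, $\tau_{s'}$ and one of $8$ choices. This gives at most $8k|P|\pi(P)^2$ possibilities. The counting principle proves Theorem 3.2. ∎

*Proof of the upper bound in Theorem 3.1.* Take a path decomposition of width $pw$. Assign each constraint to a bag containing it, and list the constraints $x_1,\dots,x_m$ in the order of their bags. Let $Y_j$ be the set of variables that occur both in $x_1,\dots,x_j$ and in $x_{j+1},\dots,x_m$. The set $Y_{j-1}\cup x_j$ contains $Y_j$ and lies in the bag of $x_j$.

For each $j$ and each assignment $a$ to $Y_{j-1}\cup x_j$, include the clause
$$A_j(a|_{Y_j})\xleftarrow{\ -y(x_j,\,a|_{x_j})\ }A_{j-1}(a|_{Y_{j-1}}),$$
with an empty body if $j=1$. The proof trees for the goal $A_m$ correspond to the assignments $T$ and have value $-y(T)$ in $\mathcal W$. The best value is therefore $-\mathrm{opt}(y)$. The isomorphism $d\mapsto e^{-d}$ gives the program over $\mathcal U$. ∎

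The Pareto size cannot be omitted from Theorem 3.2.

**Proposition 3.1 (Three criteria give short programs).** Every network is solved by a qualified program over $\mathcal W\otimes\mathcal W\otimes\mathcal W$ with $N+1$ clauses, whose constants have polynomially many bits in $N$.

*Proof.* We use the familiar encoding of a system of equations by one subset-sum equation. Enumerate the shifts as $p_0,p_1,\dots$. Put $\kappa(b)=\sum_l3^l\,p_l(b)$ for each cell $b$, and let $K=\max_b|\kappa(b)|$.

Choose one cell from each constraint. The entries of any $p_l$ on the chosen cells add up to $-1$, $0$ or $1$. All these sums vanish exactly when the chosen cells come from one assignment. This happens exactly when their $\kappa$-values add up to $0$.

List the constraints as $x_1,\dots,x_m$. For each cell $b$ of $x_j$, include the clause
$$A_j\xleftarrow{\ (-y(b),\ K+\kappa(b),\ K-\kappa(b))\ }A_{j-1},$$
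with an empty body if $j=1$. Add the clause $\mathit{goal}\xleftarrow{\mathbf t}A_m\sharp(m,mK,mK)$. Its first threshold coordinate is always met. The other two are both met exactly when the $\kappa$-values add up to $0$. So the valid goal trees correspond to the assignments, and $\psi(d_1,d_2,d_3)=-d_1$ gives $\mathrm{ans}=\mathrm{opt}$. ∎

### 3.3 Arbitrary Connectives and Treewidth

Finite proof trees need not describe the least model of a monotone program. We therefore use the labels to construct a model directly.

**Theorem 3.3 (Monotone programs).** If a monotone program $P$ with at most $r$ items in each body solves $H$, then
$$|P|\ge q^{tw+1}/2^r .$$
The network is solved by a program over the semiring $(\max,+)$ with $r=2$ and at most $2m\,q^{tw+1}$ clauses.

*Proof.* The upper bound is bucket elimination (Dechter 1999). Along an optimal elimination order, it performs $m-1$ additions of two tables and $n$ maximizations over a variable. Each of these involves at most $tw+1$ variables, so it takes at most $q^{tw+1}$ clauses.

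For the lower bound, we may assume that every atom heads a clause, since any other atom is constant and can be absorbed into the connectives. Apply Lemma 3.2 to the quantities $F_A$ and any region. Say that $A$ fits $T$ if $F_A$ does, and write $X_A$ for the domain of its label.

For each $z\in V$, the values $F_A^+(\lambda^z)$ form a model at $\lambda^z$. Indeed, the body of a clause with head $A$ is no larger under these values than in the least model at $\lambda^z+\varepsilon\mathbf 1$. It is therefore at most $F_A(\lambda^z+\varepsilon\mathbf 1)$ for every $\varepsilon$.

Fix $T$. For each clause $C$ whose head fits $T$, let $Z_C$ consist of

- the variables in $X_B$, for all atoms $B$ of $C$ that fit $T$, including the head;
- the variables $v$ such that the cell $(v,T(v))$ occurs in the body.

We claim that some $Z_C$ has at least $tw+1$ elements. Suppose not, and take a haven $\beta$. If $A$ fits $T$, then $|X_A|\le tw$, and by (b) the value $F_A^+(\lambda^z)$ is the same for all $z\in\beta(X_A)$. Call this value $e_A$, and define
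$$I(A)=\begin{cases}\min\{F_A(y_T),\,e_A\}&\text{if $A$ fits $T$},\\ F_A(y_T)&\text{otherwise.}\end{cases}$$

We check that $I$ is a model at $y_T$. Let $C$ be a clause with head $A$. Since $I$ lies below the least model, the body of $C$ evaluates to at most $F_A(y_T)$. This suffices if $A$ does not fit $T$. Otherwise pick $z\in\beta(Z_C)$ and consider the items in the body.

- If an atom $B$ fits $T$, then $z\in\beta(X_B)$, so $I(B)\le e_B=F_B^+(\lambda^z)$.
- If an atom $B$ does not fit $T$, then (c) gives $I(B)=F_B(y_T)\le F_B^+(\mu)\le F_B^+(\lambda^z)$.
- A cell $b$ differs from $(z,T(z))$, because $z\notin Z_C$. So $y_T(b)\le\lambda^z(b)$ by (a).

The upper values at $\lambda^z$ form a model, so the body evaluates to at most $F_A^+(\lambda^z)=e_A$. Thus $I$ satisfies $C$.

Since $I$ is a model, $F_{\mathit{goal}}(y_T)\le I(\mathit{goal})$. If the goal fits $T$, this gives $F_{\mathit{goal}}(y_T)\le F^+_{\mathit{goal}}(\lambda^z)$ for some $z$. If it does not, the same inequality follows from (c). In either case $\mathrm{ans}(y_T)\le\mathrm{ans}(\lambda^z+\varepsilon\mathbf 1)$ for all small $\varepsilon$. This contradicts (a) and (1), and proves the claim.

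The restriction of $T$ to $Z_C$ is determined by $C$ and by the set of body positions that contribute to $Z_C$. The counting principle gives $2^r|P|\ge q^{tw+1}$. ∎

The theorem extends to programs that give each atom a single value in a product of $k$ complete chains, with the goal ranked by a monotone $\psi$. Split each atom and each clause into its $k$ coordinates, and add one clause for $\psi$. For $r\ge1$ this gives
$$k|P|+1\ \ge\ q^{tw+1}/2^{kr}.\tag{5}$$

### 3.4 Separations

**Corollary 3.1 (Soft constraints on trees).** The networks $H_n$ of Example 2.1 are solved by semiring-based programs with $O(N)$ ground clauses. In contrast:

1. Qualified programs over linear domains need $N^{\Omega(\log N)}$ clauses, and $N^{O(\log N)}$ suffice over $\mathcal W$.
2. For fixed $k$, qualified programs over $k$-criteria domains that solve $H_n$ satisfy $|P|+\pi(P)=N^{\Omega(\log N)}$.
3. No fixed function-free SQCLP program over a linear domain solves all $H_n$, if it is grounded over polynomially many constants and input facts and receives the weights as in Section 2.2. This holds even if the facts, primitive relations and proximity relation depend arbitrarily on $n$.

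*Proof.* We have $m\,q^{tw+1}=O(N)$ and $q^{pw+1}=N^{\Theta(\log N)}$. Apply Theorems 3.1–3.3. For item 3, the translation in Section 2.2 would yield polynomially many clauses, contradicting item 1. ∎

The gap on soft constraint networks is never more than quasi-polynomial. Indeed, $pw+1=O((tw+1)\log n)$ for $n\ge2$ (Bodlaender 1998). So if a monotone program with $s$ binary clauses solves $H$, Theorems 3.1 and 3.3 give a qualified program with $m\,(4s)^{O(\log n)}$ clauses.

**Corollary 3.2 (Sets of values versus single values).** Let $H$ be the complete graph on $n$ two-valued variables. It is solved by a qualified program over $\mathcal W\otimes\mathcal W\otimes\mathcal W$ with $O(n^2)$ clauses. For fixed $k$ and $r$, a program that solves $H$ with monotone connectives of arity at most $r$, and with one value per atom in a product of $k$ complete chains, needs $\Omega(2^n)$ clauses.

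*Proof.* Here $N=O(n^2)$ and $tw=n-1$. Apply Proposition 3.1 and (5). ∎

## 4 Conclusions

For additive soft constraints with real weights, and for finite ground programs, the schemes of the Introduction compare as follows.

1. Quantitative, similarity-based and SQCLP programs over linear domains obey the pathwidth bound. Long bodies, thresholds, proximity, recursion and the choice of domain together save at most a factor $8m$ over the program of Theorem 3.1.
2. Semiring-based programs attain the treewidth bound, which can be superpolynomially smaller. So the difficulty noted by Rodríguez-Artalejo and Romero-Díaz cannot be overcome by any polynomial-size translation into linear qualification domains that keeps weights as qualification values.
3. Annotated and multi-adjoint programs over complete chains, with monotone connectives of bounded arity and one value per atom, save at most a factor $O(m)$ over semiring-based programs.
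4. With three criteria, the set-valued interpretations of SQCLP allow programs exponentially shorter in $n$ than single-valued interpretations do. By Theorem 3.2, the cost reappears in the number of Pareto-optimal consequences.

The closest earlier results concern circuits over a semiring. Komarath et al. (2020) showed that treewidth and pathwidth determine the monotone circuit and branching-program complexity of homomorphism polynomials. Hrubeš and Yehudayoff (2016) had separated those two models using trees. Our counting of the assignments served by one clause follows this line of work, which goes back to Jerrum and Snir (1982). Korhonen (2021) and Kluk and Nederlof (2025) obtained width-based bounds for tropical circuits, and Hertrich and Stargalla (2026) treat tropical circuits with positive scalar multiplications. Those models have only one of the two lattice operations, and they have neither thresholds nor recursion. Lemma 3.2 takes the place of their analysis of monomials.

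Arbitrary monotone real gates were studied by Pudlák (1997), and lifting theorems give strong lower bounds for them (Garg et al. 2020). These results concern acyclic circuits computing Boolean functions. Theorem 3.3 allows recursion and gives the exact exponent for every network and every $q\ge2$, but it needs real weights. The pathwidth bound has no analogue for crisp constraints, since ordinary Horn programs already attain the treewidth bound there.

Our proofs use correctness only at the weightings $y_T$ and $\lambda^v+\varepsilon\mathbf 1$, which can be chosen rational. They give no bound on the precision of these weightings, so we claim nothing about approximate answers or weights with few bits. Such quantitative versions are a natural subject for future work. Two further questions are the best exponent of $\pi(P)$ in Theorem 3.2, and the situation for qualification domains that are not products of chains.

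## References

Bienstock, D., Robertson, N., Seymour, P. and Thomas, R. 1991. Quickly excluding a forest. *J. Combin. Theory B* 52, 274–283.

Bistarelli, S., Montanari, U. and Rossi, F. 2001. Semiring-based constraint logic programming: syntax and semantics. *ACM TOPLAS* 23, 1–29.

Bodlaender, H. L. 1998. A partial k-arboretum of graphs with bounded treewidth. *Theoret. Comput. Sci.* 209, 1–45.

Caballero, R., Rodríguez-Artalejo, M. and Romero-Díaz, C. A. 2014. A transformation-based implementation for CLP with qualification and proximity. *TPLP* 14. arXiv:1201.5418.

Cooper, M. and Schiex, T. 2004. Arc consistency for soft constraints. *Artificial Intelligence* 154, 199–227.

Dechter, R. 1999. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113, 41–85.

Garg, A., Göös, M., Kamath, P. and Sokolov, D. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* 16.

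Hertrich, C. and Stargalla, M. 2026. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

Hrubeš, P. and Yehudayoff, A. 2016. On isoperimetric profiles and computational complexity. In *Proc. ICALP*.

Jerrum, M. and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 874–897.

Jukna, S. and Seiwert, H. 2020. Sorting can exponentially speed up pure dynamic programming. arXiv:2012.12838.

Kifer, M. and Subrahmanian, V. S. 1992. Theory of generalized annotated logic programming and its applications. *J. Logic Programming* 12, 335–367.

Kluk, K. and Nederlof, J. 2025. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.

Komarath, B., Pandey, A. and Rahul, C. S. 2020. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778.

Korhonen, T. 2021. Lower bounds on dynamic programming for maximum weight independent set. In *Proc. ICALP*. arXiv:2102.06901.

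Medina, J., Ojeda-Aciego, M. and Vojtáš, P. 2001. Multi-adjoint logic programming with continuous semantics. In *Proc. LPNMR*, 351–364.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* 62, 981–998.

Rodríguez-Artalejo, M. and Romero-Díaz, C. A. 2010. A declarative semantics for CLP with qualification and proximity. *TPLP* 10. arXiv:1007.3629.

Sessa, M. I. 2002. Approximate reasoning by similarity-based SLD resolution. *Theoret. Comput. Sci.* 275, 389–426.

Seymour, P. D. and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 22–33.

van Emden, M. H. 1986. Quantitative deduction and its fixpoint theory. *J. Logic Programming* 3, 37–53.

Werner, T. 2007. A linear programming approach to max-sum problem: a review. *IEEE TPAMI* 29, 1165–1179.
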